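\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\alg}{\textsc{AdaptOn}}
\newcommand{\Sys}{\textsc{SysId}}
\newcommand{\reg}{\textsc{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Tb}{T_{\mathrm{burn}}}
\newcommand{\Hes}{H_{es}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Cb}{\mathbf{C}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\polylog}{polylog}

\title{A Short Proof of the Logarithmic Regret Bound\\ in Partially Observable Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
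We revisit adaptive control of an unknown, partially observable linear system with Gaussian noise and strongly convex losses. The main theorem of Lale, Azizzadenesheli, Hassibi and Anandkumar (2020) states that their algorithm \alg{} has $\polylog(T)$ regret against a class of persistently exciting controllers. We give a short proof for the same algorithm under the same assumptions. It rests on one observation: a persistently exciting controller wastes part of its input. Removing some of the waste gives a controller that \alg{} is allowed to play and that is cheaper by $1/\polylog(T)$ per step. This margin pays for the model error left after a polylogarithmic warm-up. We therefore need neither excitation of the adaptively collected data nor a regret bound that is quadratic in the model error. The resulting bound is stronger, of the form $\polylog(T)-T/\polylog(T)$.
\end{abstract}

\section{Introduction}

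An agent that controls an unknown linear system from noisy outputs has to learn the dynamics while paying for its actions. For strongly convex losses, \citet{ssh} obtain regret $\Ot(\sqrt T)$ by estimating a model once and then running online gradient descent over a convex set of controllers. The algorithm \alg{} of \citet{lale} re-estimates the model in epochs of doubling length. Their Theorem 2 bounds its regret by $\polylog(T)$ when the controllers are persistently exciting.

That proof has two demanding parts. The first shows that the data stay exciting although the controller and the model keep changing, so that the model error at time $t$ is $\Ot(t^{-1/2})$. The second, adapted from \citet{ssh}, shows that the model error enters the regret only through its square. It uses online learning with conditionally strongly convex losses, inexact gradients, and a comparator corrected for the model error. This raises a question:
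\begin{center}
\emph{Does the logarithmic bound need either of these two parts?}
\end{center}
It needs neither (Table~\ref{tab}). Our proof has the following ingredients.
\begin{itemize}
\item \textbf{Excitation has a cost.} The input of an exciting controller has a component that the Kalman state and the current output do not explain. We remove it by averaging conditional expectations, and Jensen's inequality shows that the loss drops. \alg{} searches a neighborhood of the benchmark class, so each benchmark controller is beaten by some controller in its search set, by $1/\polylog(T)$ per step.
\item \textbf{A first-order analysis is then enough.} The warm-up data alone keep every model error below $\Ot(\Tb^{-1/2})$, where $\Tb$ is the warm-up length. The textbook analysis of gradient descent loses this much per step. A polylogarithmic $\Tb$ makes the loss smaller than the gain.
\end{itemize}
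Beyond standard linear systems theory and Kalman filtering, we cite only Gaussian concentration and the self-normalized martingale inequality.

\begin{table}[h]
\centering
\caption{The two analyses of \alg.}\label{tab}
\begin{tabular}{lll}
\toprule
 & \citet{lale} & This work\\
\midrule
Model accuracy used at time $t$ & $\Ot(t^{-1/2})$ & $1/\polylog(T)$\\
Excitation of the adaptive data & needed & not needed\\
Dependence on model error & quadratic & linear\\
Regret bound & $\polylog(T)$ & $\polylog(T)-T/\polylog(T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|q\|_{L^2}=(\E\|q\|^2)^{1/2}$. For a matrix sequence $X=(X^{[j]})_{j\ge0}$, let $\|X\|_1=\sum_j\|X^{[j]}\|$ and $(X*q)_t=\sum_jX^{[j]}q_{t-j}$. The model and algorithm in Sections 2--5 are those of \citet{lale}.

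\textbf{State space form:} The system is
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,
\]
with $x_t\in\R^n$, $u_t\in\R^p$, $y_t\in\R^m$, and independent noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2I)$ of positive variance. Time starts at $t=1$, and earlier signals are zero. The spectral radius $\rho$ of $A$ is less than $1$, and $\|A^j\|\le\Phi\rho^j$ for a finite $\Phi$.

\textbf{Predictor form:} Let $\Sigma$ be the steady-state prediction error covariance of the Kalman filter. Put $S=C\Sigma C^\top+\sigma_z^2I$, $F=A\Sigma C^\top S^{-1}$ and $\bar A=A-FC$. The pairs $(A,B)$ and $(A,F)$ are assumed controllable, $(A,C)$ is observable, and $x_1\sim\mathcal N(0,\Sigma)$. With $\hat x_1=0$,
\begin{equation}\label{pred}
\hat x_{t+1}=A\hat x_t+Bu_t+Fe_t=\bar A\hat x_t+Bu_t+Fy_t,\qquad y_t=C\hat x_t+e_t .
\end{equation}
The innovations $e_t$ are i.i.d.\ $\mathcal N(0,S)$ and are the same for every choice of inputs. Also $\|\bar A^j\|\le c\upsilon^j$ for constants $c$ and $\upsilon\in(0,1)$ \citep{am}.

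\textbf{Constants:} Fix $T\ge2$ and $\delta\in(0,1/2)$. Let $\Lambda=H'+\Hes+\log(T/\delta)$, where $H'$ and $\Hes$ are memory lengths introduced below. The letter $c$ denotes positive constants that depend only on the system and on the parameters $\mu,\beta,L,\kappa,\lambda,\sigma_u,\alpha$ below. The letter $K$ denotes a sufficiently large quantity of the form $c\Lambda^c$. Both may change from line to line. We write $a\lesssim b$ for $a\le Kb$, and $\Ot(b)$ for a term of norm at most $Kb$.

\section{System Identification}\label{sec:id}

The Markov operator $G$ has $G^{[0]}=0$ and $G^{[j]}=CA^{j-1}B$. The three memory lengths satisfy
\begin{equation}\label{lengths}
\sum_{j>H}\|G^{[j]}\|\le\frac1{10T},\qquad \upsilon^{\Hes}\le\frac cT,\qquad \Hes\ge2n+1,\qquad H'\ge3H .
\end{equation}
The choices of \citet{lale} meet these conditions with lengths of order $\log T$.

\textbf{Regression:} Let $\phi_t=(y_{t-1},\dots,y_{t-\Hes},u_{t-1},\dots,u_{t-\Hes})$. Unrolling \eqref{pred} gives
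\begin{equation}\label{arx}
y_t=\theta\phi_t+e_t+C\bar A^{\Hes}\hat x_{t-\Hes},
\end{equation}
where $\theta$ has the blocks $C\bar A^jF$ and $C\bar A^jB$ for $0\le j<\Hes$. For a fixed $\lambda>0$, the estimate from data up to time $\tau$ is
\[
\hat\theta=\Big(\sum_{t=\Hes}^\tau y_t\phi_t^\top\Big)V_\tau^{-1},\qquad V_\tau=\lambda I+\sum_{t=\Hes}^\tau\phi_t\phi_t^\top .
\]

\textbf{The procedure \Sys:} Choose $d_1,d_2\ge n$ with $d_1+d_2+1=\Hes$. Let $\Ob$ stack the blocks $C\bar A^i$ for $0\le i<d_1$, and let $\Cb=[F,\dots,\bar A^{d_2-1}F,\,B,\dots,\bar A^{d_2-1}B]$. The matrices $\mathcal H^-=\Ob\Cb$ and $\mathcal H^+=\Ob\bar A\Cb$ consist of blocks of $\theta$, so $\hat\theta$ gives estimates $\hat{\mathcal H}^\pm$.

\Sys{} factors the best rank-$n$ approximation of $\hat{\mathcal H}^-$ as $\hat\Ob\hat\Cb$ by a singular value decomposition. It reads $\hat C,\hat F,\hat B$ from the corresponding blocks of the factors and sets $\hat A=\hat\Ob^\dagger\hat{\mathcal H}^+\hat\Cb^\dagger+\hat F\hat C$. It returns $\hat G^{[j]}=\hat C\hat A^{j-1}\hat B$ for $1\le j\le H$, and zero for other $j$.

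\begin{theorem}[System identification]\label{thm:id}
Let the inputs depend causally on the outputs and on independent randomness. With probability at least $1-\delta$, the following holds for all $\tau\le T$. If $\|u_t\|,\|y_t\|\lesssim1$ for $t\le\tau$ and $\lambda_{\min}(V_\tau)\ge K$, then
\[
\|\hat G-G\|_1\lesssim\lambda_{\min}(V_\tau)^{-1/2}+1/T .
\]
The same bound holds for the errors of $\hat A,\hat B,\hat C$ after a change of basis.
\end{theorem}

This is the identification theorem of \citet{lale}. Appendix~\ref{app:id} gives a short proof.

\section{Controller and Regret}

\textbf{Nature's output:} The signal $b=y-G*u$ is the output under zero input. Put $\bb_t=(b_t,\dots,b_{t-H'+1})$. For $t>H'$,
\begin{equation}\label{nu}
\Cov(\bb_t)\succeq\nu I,\qquad \nu=\sigma_z^2+\frac{\sigma_w^2\,\lambda_{\min}(CC^\top)}{(1+\|A\|)^2}.
\end{equation}
To see this, condition on the zero-input state just before the window. The states in the window then solve a block bidiagonal system whose matrix has norm at most $1+\|A\|$ and whose right side has covariance $\sigma_w^2I$. Their covariance is thus at least $\sigma_w^2(1+\|A\|)^{-2}I$. Applying $C$ and adding the measurement noise gives \eqref{nu}.

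\textbf{Disturbance feedback control:} A policy $M=[M^{[0]},\dots,M^{[H'-1]}]$ produces
\[
u^M_t=M\bb_t,\qquad y^M=b+G*u^M,\qquad v^M_t=(y^M_t,u^M_t).
\]
The benchmark class $\M_\psi$ is a compact convex set of policies of length $H_0'=\lfloor H'/2\rfloor-H$ with $\|M\|_1\le\kappa_\psi$. For some $r>0$, the agent is given its $r$-expansion
\[
\M=\{M+\Delta:\ M\in\M_\psi,\ \Delta\text{ of length }H',\ \|\Delta\|_1\le r\kappa_\psi\}.
\]
Every $M\in\M$ has $\|M\|_1\le\kappa:=\max\{1,(1+r)\kappa_\psi\}$. If the innovations run over all $t\in\mathbb Z$, then $M$ generates a stationary Gaussian process $\bar v^M_t$, which we call its steady state.

\textbf{Persistence of excitation:} Let $\tilde\phi_t$ be the regressor formed from $u^M$ and the truncated outputs $\tilde y_t=b_t+\sum_{j\le H}G^{[j]}u^M_{t-j}$. We assume that, for some $\sigma\in(0,1]$,
\begin{equation}\label{pe}
\Cov(\tilde\phi_t)\succeq\sigma^2I\quad\text{in the steady state of every }M\in\M_\psi .
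\end{equation}
\citet[Appendix E.2]{lale} assume that the matrix taking the noises to $\tilde\phi_t$ has full row rank and least singular value above $\sigma_c$, for all $M\in\M$ and all $t\ge H+H'+\Hes$. Letting $t\to\infty$ shows that this implies \eqref{pe} with $\sigma=\min\{1,\sigma_c\sigma_w,\sigma_c\sigma_z\}$.

\textbf{Loss function:} The losses $\ell_t(y,u)\ge0$ form an arbitrary sequence with $\mu I\preceq\nabla^2\ell_t\preceq\beta I$, $\mu>0$, and $\ell_t(0)\le L$. The sequence is fixed in advance, as in the theorem of \citet{ssh} on which the original proof is built. Nonnegativity and smoothness give
\begin{equation}\label{loss}
\|\nabla\ell_t(v)\|^2\le2\beta\ell_t(v)\le c(1+\|v\|^2).
\end{equation}
We write $J(M)=\sum_{t=1}^T\E\,\ell_t(\bar v^M_t)$. This function is convex because $\bar v_t^M$ is affine in $M$.

\textbf{Regret definition:} If the agent generates $v_t=(y_t,u_t)$, then
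\[
\reg(T)=\sum_{t=1}^T\ell_t(v_t)-\min_{M\in\M_\psi}\sum_{t=1}^T\ell_t(v^M_t).
\]
The minimum is taken in hindsight, for the realized noise.

\section{\alg}

\textbf{Warm-up:} For $t\le\Tb$ the inputs are i.i.d.\ $\mathcal N(0,\sigma_u^2I)$.

\textbf{Adaptive control in epochs:} After the times $\Tb,2\Tb,4\Tb,\dots$, the algorithm recomputes $\hat G$ from all data as in Section~\ref{sec:id}. With the current $\hat G$ it forms $\hat b=y-\hat G*u$ for all times so far and plays $u_t=M_t\hat\bb_t$. The first policy is any element of $\M$.

\textbf{Online convex optimization:} After seeing $\ell_t$, it forms
\[
\hat v_t(M)=\big((\hat b+\hat G*M*\hat b)_t,\ M\hat\bb_t\big),\qquad f_t(M)=\ell_t(\hat v_t(M)),
\]
and takes the projected gradient step
\[
M_{t+1}=\mathrm{proj}_{\M}\Big(M_t-\frac{12}{\alpha t}\nabla f_t(M_t)\Big).
\]
We allow any $0<\alpha\le3\mu\nu$. This includes the original range $\alpha\le\mu\big(\sigma_z^2+\sigma_w^2\sigma_{\min}(C)^2/(1+\|A\|^2)^2\big)$, where we read $\sigma_{\min}(C)^2$ as $\lambda_{\min}(CC^\top)$.

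\section{Regret Analysis}

Throughout, $K\le\Tb\le T$, and we put
\[
\epsilon=\Tb^{-1/2},\qquad \gamma=\sigma^2\min\{1,r\kappa_\psi\}.
\]

\textbf{The cost of excitation:} The first lemma is the only place where \eqref{pe} is used.

\begin{lemma}[Improvement]\label{lem:gap}
If $T\ge K/\gamma^2$, then for each $M\in\M_\psi$ there is $M^+\in\M$ with $J(M^+)\le J(M)-\gamma T/K$.
\end{lemma}

\textbf{Concentration:} The next lemma concerns only the noise and the warm-up. No adaptive quantity appears in it.

\begin{lemma}[Noise event]\label{lem:noise}
There are $R=c\sqrt{\log(T/\delta)}$ and an integer $W\lesssim1$ such that, with probability at least $1-4\delta$:
\begin{enumerate}
\item[(i)] $\|b_t\|\le R$ for $t\le T$, and $\|u_t\|\le R$ for $t\le\Tb$;
\item[(ii)] $\lambda_{\min}(V_{\Tb})\ge\Tb/c$;
\item[(iii)] $\sum_{t\in\mathcal I}\bb_t\bb_t^\top\succeq\frac{\nu W}4I$ for every block $\mathcal I$ of $W$ consecutive times in $(\Tb,T]$;
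\item[(iv)] $\big|\sum_{t=1}^T\ell_t(v_t^M)-J(M)\big|\lesssim\sqrt T$ for every $M\in\M$.
\end{enumerate}
\end{lemma}

Let $\mathcal E$ be the intersection of this event with that of Theorem~\ref{thm:id}. It has probability at least $1-5\delta$. On $\mathcal E$ the analysis of \alg{} is deterministic.

\begin{lemma}[Boundedness]\label{lem:stable}
On $\mathcal E$, we have $\|u_t\|,\|y_t\|\le cR$ for all $t\le T$. Every estimate satisfies $\|\hat G-G\|_1\lesssim\epsilon$ and $\|\hat b_t-b_t\|\lesssim\epsilon$ for all $t\le T$.
\end{lemma}

\begin{lemma}[First-order regret]\label{lem:ogd}
On $\mathcal E$, every $M\in\M$ satisfies
\[
\sum_{t=1}^T\big(\ell_t(v_t)-\ell_t(v_t^M)\big)\le c\,\Tb\log(T/\delta)+\Ot(\epsilon T).
\]
\end{lemma}

\textbf{Regret upper bound of \alg:} It remains to weigh the gain in Lemma~\ref{lem:gap} against the loss in Lemma~\ref{lem:ogd}.

\begin{theorem}\label{thm:main}
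There is $K=c\Lambda^c$ such that, if $K/\gamma^2\le\Tb\le T$, then with probability at least $1-5\delta$,
\[
\reg(T)\le c\,\Tb\log(T/\delta)-\gamma T/K .
\]
In particular, with memory lengths polylogarithmic in $T$ and $\Tb=\lceil K/\gamma^2\rceil$, \alg{} has $\reg(T)\le\polylog(T/\delta)$.
\end{theorem}

\begin{proof}
Work on $\mathcal E$, and let $M_\star\in\M_\psi$ be optimal in hindsight. Lemmas~\ref{lem:noise}(iv) and~\ref{lem:ogd} hold for all policies at once, so they apply to the random policies $M_\star$ and $M_\star^+$. Since $\sqrt T\le\epsilon T$,
\begin{align*}
\reg(T)&\le c\,\Tb\log(T/\delta)+\Ot(\epsilon T)+J(M_\star^+)-J(M_\star)\\
&\le c\,\Tb\log(T/\delta)+K_1\epsilon T-\gamma T/K_2
\end{align*}
for some $K_1,K_2\lesssim1$ that do not depend on $\Tb$. If $\Tb\ge(2K_1K_2/\gamma)^2$, the last two terms sum to at most $-\gamma T/(2K_2)$.
\end{proof}

If the horizon ends during the warm-up, Lemma~\ref{lem:noise}(i) and \eqref{loss} already bound the regret by $c\,\Tb\log(T/\delta)$. Up to a constant, this is the first of the three terms in the detailed bound of \citet[Theorem 5]{lale}. We do not track the exponent of the logarithm, and our warm-up threshold is not the same expression as theirs. Both are polylogarithmic in $T$ and polynomial in $1/\sigma$ and $1/r$.

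The proofs never use the times of the later estimates, which gives the following.

\begin{corollary}
Theorem~\ref{thm:main} holds for every schedule of model updates after the first estimate, including no updates at all.
\end{corollary}

\textbf{The optimal LQG controller:} \citet{lale} extend their bound to the optimal linear quadratic Gaussian (LQG) controller, provided $\M_\psi$ contains an approximation of it with error $\Ot(1/T)$ per step. That deduction costs $\Ot(1)$ and applies equally to Theorem~\ref{thm:main}. However, Lemma~\ref{lem:gap} shows that its hypothesis fails once $T\ge K/\gamma^2$, because such an approximation cannot be improved by $\gamma/K$ per step. The negative term in Theorem~\ref{thm:main} reflects the suboptimality of exciting controllers. It does not conflict with lower bounds on regret against the optimal controller.

\section{Related Works}

\textbf{Regret in partially observable systems:} The algorithm, the polylogarithmic bound and the self-normalized analysis of \eqref{arx} are due to \citet{lale}. The policy class, the counterfactual losses and the induction that bounds the inputs come from \citet{ssh}. That paper and \citet{simchowitz} prove quadratic sensitivity to model error. Their results need no excitation assumption, and our argument does not replace them.

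\textbf{Online learning and identification:} We use the telescoping argument of \citet{hak} and the slow movement of iterates from \citet{ahm}. That noise makes the losses strongly convex in the policy is an idea of \citet{ahs}. Freezing a slowly varying parameter on a window is the averaging method of adaptive control \citep{sb}. \citet{oo} proved the stability of Ho--Kalman realization. Appendix~\ref{app:id} shortens this step by choosing a convenient factorization.

\textbf{Excitation versus optimality:} The tension between informative inputs and optimal control is classical \citep{polderman}. \citet{zs} bound the information that a policy gathers in terms of its regret and derive $\sqrt T$ lower bounds. \citet{tzmp} point out that the optimal LQG policy need not be persistently exciting, and \citet{liu} classifies minimax rates against the optimal policy. Replacing a policy by its conditional law given the state goes back to \citet{ds}, and \citet{cohen} use a covariance version for linear systems. Lemma~\ref{lem:gap} is a finite-memory form of these ideas. We are not aware of an earlier use of them to bound the regret of \alg.

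\section{Conclusion}

The logarithmic regret bound for \alg{} follows from a first-order analysis and the strict suboptimality of persistently exciting controllers. The proof also shows what drives the theorem. Under its assumptions the regret is eventually negative, and one model estimate from a polylogarithmic warm-up is enough.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

Appendix~\ref{app:id} proves Theorem~\ref{thm:id}. Appendix~\ref{app:pe} proves Lemma~\ref{lem:gap}, which is the new step. Appendix~\ref{app:bd} proves Lemmas~\ref{lem:noise} and~\ref{lem:stable}, and Appendix~\ref{app:reg} proves Lemma~\ref{lem:ogd}. Appendix~\ref{app:tech} states the two cited inequalities.

\section{Proof of Theorem~\ref{thm:id}}\label{app:id}

\textbf{Regression error.} Let $r_t$ be the last term of \eqref{arx}. Bounded inputs and outputs give $\|\hat x_t\|\lesssim1$, so $\|r_t\|\lesssim1/T$. The normal equations give
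\[
(\hat\theta-\theta)V_\tau^{1/2}=\sum_te_t\phi_t^\top V_\tau^{-1/2}+\sum_tr_t\phi_t^\top V_\tau^{-1/2}-\lambda\theta V_\tau^{-1/2}.
\]
Apply Theorem~\ref{thm:sn} to each coordinate of $e_t$, with failure probability $\delta/m$. Since $\log\det(V_\tau/\lambda)\lesssim1$, the first term is $\Ot(1)$. The second has norm at most $(\sum_t\|r_t\|^2)^{1/2}$, because $\sum_t\phi_t\phi_t^\top\preceq V_\tau$. The third has norm at most $\sqrt\lambda\|\theta\|$. Hence
\[
\chi:=\|\hat\theta-\theta\|\lesssim\lambda_{\min}(V_\tau)^{-1/2},
\]
and by hypothesis we may assume $\chi\le1/K$.

\textbf{Realization error.} As $\bar A=A-FC$, the pair $(\bar A,F)$ is controllable and $(\bar A,C)$ is observable. So $\Ob$ and $\Cb$ have rank $n$, with nonzero singular values in $[1/c,c]$. We have $\hat{\mathcal H}^\pm=\mathcal H^\pm+\Ot(\chi)$. The best rank-$n$ approximation $Z$ of $\hat{\mathcal H}^-$ satisfies
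\[
\|Z-\Ob\Cb\|\le2\|\hat{\mathcal H}^--\mathcal H^-\|\lesssim\chi.
\]
Thus $Q=\Ob^\dagger Z\Cb^\dagger=I+\Ot(\chi)$ is invertible, $Z$ has rank $n$, and
\[
Z=(Z\Cb^\dagger)\,(Q^{-1}\Ob^\dagger Z),
\]
as one checks by substituting any rank factorization of $Z$. These two factors equal $\Ob+\Ot(\chi)$ and $\Cb+\Ot(\chi)$.

Changing the rank factorization changes the output of \Sys{} only by a change of basis, so we may use this one. The pseudoinverse is Lipschitz near a well-conditioned matrix of full rank. Therefore $(\hat A,\hat B,\hat C)=(A,B,C)+\Ot(\chi)$.

Finally, fix an operator norm $\|\cdot\|_*$ and a constant $q$ with $\|A\|_*<q<1$. Then also $\|\hat A\|_*\le q$, so $\|\hat A^j-A^j\|_*\le jq^{j-1}\|\hat A-A\|_*$. Summing over $j$ and adding the tail in \eqref{lengths} gives $\|\hat G-G\|_1\lesssim\chi+1/T$. \qed

\section{Persistence of Excitation and Its Cost}\label{app:pe}

We prove Lemma~\ref{lem:gap}. Fix $M\in\M_\psi$ and let $k=H+H_0'=\lfloor H'/2\rfloor$. In this appendix $\hat x,y,u$ and $v=(y,u)$ denote the steady state of $M$, and errors are measured in $L^2$. The hypothesis implies $T\ge K/\sigma^4$.

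\subsection{The state has short memory}

First, $\rho^H\le\|A^H\|\le c/T$. Indeed, multiplying $A^H$ by the observability matrix of $(A,C)$ and the controllability matrix of $(A,B)$ gives a matrix whose blocks are $G^{[j]}$ with $j>H$, and \eqref{lengths} applies.

Second, $\Hes<k$. Otherwise
\[
u_{t-1}=\sum_{l<H_0'}M^{[l]}\Big(\tilde y_{t-1-l}-\sum_{j=1}^HG^{[j]}u_{t-1-l-j}\Big)
\]
would be a nontrivial linear relation among the coordinates of $\tilde\phi_t$, contrary to \eqref{pe}.

Let $\xi_t$ be the predictor state under zero input. By \eqref{pred},
\begin{equation}\label{xi}
\begin{gathered}
\xi_t=\sum_{i\ge1}A^{i-1}Fe_{t-i}=\sum_{i\ge1}\bar A^{i-1}Fb_{t-i},\qquad b_t=C\xi_t+e_t,\\
\hat x_t=\xi_t+\sum_{i\ge1}\sum_{l<H_0'}A^{i-1}BM^{[l]}b_{t-i-l}.
\end{gathered}
\end{equation}
We need three facts.
\begin{enumerate}
\item[(a)] \emph{Up to $\Ot(1/T)$, both $\hat x_t$ and $e_t$ are linear functions of $b_{t-k},\dots,b_t$.} In \eqref{xi}, cut the series in $\bar A$ at $i=k$ and the double sum at $i=H$.

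\item[(b)] \emph{Up to $\Ot(1/T)$, $\hat x_t$ is a linear function of $e_{t-k},\dots,e_{t-1}$.} Expand $\hat x_t$ in the innovations using the first series in \eqref{xi}. Since $l<H_0'$, each term of lag greater than $k$ contains powers of $A$ of total degree at least $H$. These terms contribute at most $c\sum_{j\ge H}(j+1)\rho^j\lesssim1/T$.

\item[(c)] \emph{The vector $(\hat x_t,y_t,u_t)$ has covariance at least $\sigma^2I/c$.} Keep the terms $i<\Hes$ of $\hat x_t=\sum_{i\ge1}\bar A^{i-1}(Fy_{t-i}+Bu_{t-i})$, and replace $y$ by $\tilde y$. This gives $(\hat x_t,y_t,u_t)=\Gamma\tilde\phi_{t+1}+\Ot(1/T)$. The three block rows of $\Gamma$ use disjoint coordinates and $(\bar A,F)$ is controllable, so $\Gamma\Gamma^\top\succeq I/c$. Now use \eqref{pe} and $T\ge K/\sigma$.
\end{enumerate}

\subsection{Averaging out the distant past}

Let $\E_s=\E[\,\cdot\mid\hat x_s,e_s,e_{s+1},\dots]$. This operator forgets everything before time $s$ except the state. For each signal $q\in\{\hat x,y,u,v\}$ define the stationary process
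\[
q_t'=\frac1k\sum_{s=t-k+1}^t\E_sq_t .
\]

\textbf{The averaged process is cheaper.} Strong convexity and Jensen's inequality give
\[
\E\,\ell_t(\E_sv_t)\le\E\,\ell_t(v_t)-\tfrac\mu2\,\E\|v_t-\E_sv_t\|^2 .
\]
For $s=t$, the vector $\E_tu_t$ is a linear function of $(\hat x_t,e_t)$, hence of $(\hat x_t,y_t)$. By (c), $\E\|u_t-\E_tu_t\|^2\ge\sigma^2/c$. Averaging over $s$ and using convexity,
\begin{equation}\label{jensen}
\E\,\ell_t(v_t')\le\E\,\ell_t(v_t)-\frac{\sigma^2}{ck}.
\end{equation}

\textbf{It nearly obeys the dynamics.} Apply $\E_s$ to \eqref{pred} and average. Since $\E_se_t=e_t$ for $s\le t$, we get $y_t'=C\hat x_t'+e_t$ and
\[
A\hat x_t'+Bu_t'+Fe_t=\frac1k\sum_{s=t-k+1}^t\E_s\hat x_{t+1}.
\]
The right side differs from $\hat x_{t+1}'$ only in its end terms. By (b),
\begin{equation}\label{dyn}
\hat x_{t+1}'-(A\hat x_t'+Bu_t'+Fe_t)=\frac1k\big(\hat x_{t+1}-\E_{t+1-k}\,\hat x_{t+1}\big)=\Ot(1/T).
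\end{equation}

\textbf{It nearly comes from a policy of length $H'$.} The Gaussian vectors $\hat x_s,e_s,e_{s+1},\dots$ are independent. So $\E_su_t$ is a linear function of $\hat x_s,e_s,\dots,e_t$, with coefficients that depend only on $t-s$. The coefficients have norm at most $c/\sigma$, because $\|u_t\|_{L^2}\le c$, $S\succeq\sigma_z^2I$ and $\Cov(\hat x_s)\succeq\sigma^2I/c$.

Substituting (a) expresses $u_t'$ through $b_{t-2k+1},\dots,b_t$. As $2k\le H'$, there is a policy $N$ with
\[
u_t'=N\bb_t+\Ot\big(1/(\sigma T)\big).
\]
By \eqref{nu}, $\nu\|N\|_F^2\le\E\|N\bb_t\|^2\le c$, so $\|N\|_1\lesssim1$. Since $A$ is stable, unrolling \eqref{dyn} gives $v_t'=\bar v_t^N+\Ot(1/(\sigma T))$. By \eqref{loss}, Cauchy--Schwarz and \eqref{jensen},
\[
J(N)\le J(M)-\frac{\sigma^2T}{ck}+\Ot(1/\sigma)\le J(M)-\frac{\sigma^2T}K .
\]

\textbf{A step toward $N$ stays in $\M$.} Put $M^+=M+\vartheta(N-M)$ with $\vartheta=\min\{1,r\kappa_\psi/\|N-M\|_1\}$. Then $M^+\in\M$ and $\vartheta\ge\min\{1,r\kappa_\psi\}/K$. Convexity of $J$ gives $J(M^+)\le J(M)-\gamma T/K$. \qed

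\section{Concentration and Boundedness Lemmas}\label{app:bd}

\begin{lemma}\label{lem:net}
Let $\omega$ be a standard Gaussian vector of dimension at most $cT$, and let $h\ge0$ be $c$-Lipschitz. Let $P_a$ be matrices indexed by a subset of $\R^d$, with $d,\|a\|,\|P_a\|\lesssim1$ and $\|P_a-P_{a'}\|\lesssim\|a-a'\|$. With probability at least $1-\delta/T$,
\[
\big|h(P_a\omega)-\|h(P_a\omega)\|_{L^2}\big|\lesssim1\quad\text{for all }a .
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:gauss}, $h(P_a\omega)$ has variance $\Ot(1)$, so its mean and its $L^2$ norm differ by $\Ot(1)$. The index set has a $1/T$-net of log-cardinality $\Ot(1)$. Theorem~\ref{thm:gauss} and a union bound give the claim on the net, together with $\|\omega\|\lesssim\sqrt T$. Moving $a$ by $1/T$ then changes both terms by $\Ot(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Part (i) is a union bound over centered Gaussian vectors of bounded covariance. For the other parts we use Lemma~\ref{lem:net}, with $\omega$ listing the standardized innovations and warm-up inputs. Each $P_a$ below is a convolution restricted to an interval. Its norm is at most the $\ell_1$ norm of its kernel, whatever the length of the interval, and the kernel is affine in $a$. This verifies the conditions on $P_a$.

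(ii) Let $a=(a_y,a_u)$ be a unit vector and $\Hes<t\le\Tb$. In $a^\top\phi_t$, the coefficients of the measurement noises have norm $\|a_y\|$, and those of the inputs have norm at least $\|a_u\|-\|G\|_1\|a_y\|$. By independence, $\E(a^\top\phi_t)^2\ge1/c$. Take $h=\|\cdot\|$ and $P_a\omega=(a^\top\phi_t)_{\Hes<t\le\Tb}$. Then
\[
(a^\top V_{\Tb}a)^{1/2}\ge\sqrt{(\Tb-\Hes)/c}-\Ot(1)
\]
for all $a$, which suffices because $\Tb\ge K$.

(iii) Take $h=\|\cdot\|$ and $P_a\omega=(a^\top\bb_t)_{t\in\mathcal I}$ for unit vectors $a$. By \eqref{nu}, $\|P_a\omega\|\ge\sqrt{\nu W}-\Ot(1)$. This is at least $\sqrt{\nu W}/2$ for a suitable $W\lesssim1$. There are at most $T$ blocks.

(iv) Take $a=M$, $P_M\omega=(v_t^M)_{t\le T}$ and $h(v)=(\sum_t\ell_t(v_t))^{1/2}$. By \eqref{loss}, $h$ is $\sqrt{\beta/2}$-Lipschitz. The kernel from $e$ to $v^M$ is bounded and decays geometrically after lag $H'$, so $\sum_{t\ge1}\|v_t^M-\bar v_t^M\|_{L^2}\lesssim1$. Hence $h(v^M)=\sqrt{J(M)}+\Ot(1)$ for all $M\in\M$. Square this and use $J(M)\le cT$.
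\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
We show by induction that $\|u_t\|\le2\kappa R$. This holds during the warm-up. Suppose it holds before some time $t>\Tb$. Then $y=b+G*u$ is bounded by $cR$ up to time $t$.

The current estimate was computed at some $\tau\in[\Tb,t)$, and $V_\tau\succeq V_{\Tb}$. Theorem~\ref{thm:id} and Lemma~\ref{lem:noise}(ii) give $\|\hat G-G\|_1\lesssim\epsilon$, with a factor that does not depend on $t$. Since $\hat b-b=(G-\hat G)*u$ involves only past inputs, $\|\hat b_s-b_s\|\lesssim\epsilon$ for all $s\le t$. For $\Tb\ge K$ this error is at most $R$. Hence $\|\hat b_s\|\le2R$ and $\|u_t\|\le2\kappa R$.
\end{proof}

\section{Proofs for the Regret Bound}\label{app:reg}

We prove Lemma~\ref{lem:ogd}. Work on $\mathcal E$ and fix $M\in\M$. The losses are nonnegative, so the warm-up contributes at most $c\,\Tb\log(T/\delta)$. All sums below run over $\Tb<t\le T$, where $1/t\le\epsilon$. Terms of size $\Ot(1)$ are absorbed in $\Ot(\epsilon T)$.

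Put $g_t=\nabla f_t(M_t)$ and $D_t=M_t-M$. By Lemma~\ref{lem:stable} and \eqref{loss}, $\|g_t\|_F\lesssim1$. Therefore
\begin{equation}\label{slow}
\|M_{t+1}-M_t\|_F\lesssim\epsilon,\qquad\|D_t\|_F\le c .
\end{equation}

\textbf{Passing to the counterfactual losses.} Lemma~\ref{lem:stable} gives $\hat v_t(M')=v_t^{M'}+\Ot(\epsilon)$ for all $M'\in\M$. For $t>\Tb+H$ and $t-H\le s\le t$, the same lemma and \eqref{slow} give $u_s=M_t\bb_s+\Ot(\epsilon)$. Older inputs affect the output by $\Ot(1/T)$, so $v_t=v_t^{M_t}+\Ot(\epsilon)$. The first $H$ steps cost $\Ot(1)$. Hence
\begin{align}
\sum_t\big(\ell_t(v_t)-\ell_t(v_t^M)\big)&\le\sum_t\big(f_t(M_t)-f_t(M)\big)+\Ot(\epsilon T)\notag\\
&\le\sum_t\langle g_t,D_t\rangle-\frac\mu2\sum_t\|D_t\bb_t\|^2+\Ot(\epsilon T).\label{lin}
\end{align}
The second line uses strong convexity of $\ell_t$. The map $\hat v_t$ is affine, and the input component of $\hat v_t(M_t)-\hat v_t(M)$ is $D_t\bb_t+\Ot(\epsilon)$.

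\textbf{Gradient descent.} Projection onto $\M$ does not increase the distance to $M$, so
\[
\langle g_t,D_t\rangle\le\frac{\alpha t}{24}\big(\|D_t\|_F^2-\|D_{t+1}\|_F^2\big)+\frac6{\alpha t}\|g_t\|_F^2 .
\]
Summing over $t$,
\begin{equation}\label{ogd}
\sum_t\langle g_t,D_t\rangle\le c\,\Tb+\frac\alpha{24}\sum_t\|D_t\|_F^2+\Ot(1).
\end{equation}

\textbf{Curvature.} Split $(\Tb,T]$ into blocks of length $W$ and a shorter remainder, which contributes $\Ot(1)$. By \eqref{slow}, on each block $D_t$ equals a fixed matrix $D$ up to $\Ot(\epsilon)$. Lemma~\ref{lem:noise}(iii) gives $\sum_{t\in\mathcal I}\|D\bb_t\|^2\ge\frac{\nu W}4\|D\|_F^2$ for every matrix $D$. Thus
\begin{equation}\label{curv}
\sum_t\|D_t\bb_t\|^2\ge\frac\nu4\sum_t\|D_t\|_F^2-\Ot(\epsilon T).
\end{equation}

Insert \eqref{ogd} and \eqref{curv} into \eqref{lin}. The coefficient of $\sum_t\|D_t\|_F^2$ is $\alpha/24-\mu\nu/8\le0$, and the lemma follows. \qed

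\section{Technical Theorems}\label{app:tech}

\begin{theorem}[Gaussian concentration; \citealp{blm}, Theorem 5.6]\label{thm:gauss}
If $\omega$ is a standard Gaussian vector and $h$ is $l$-Lipschitz, then $\mathbb P\big(|h(\omega)-\E h(\omega)|\ge s\big)\le2e^{-s^2/(2l^2)}$ for all $s>0$.
\end{theorem}

\begin{theorem}[Self-normalized bound; \citealp{aps}, Theorem 1]\label{thm:sn}
Let $(\mathcal F_t)$ be a filtration and let the vector $\phi_t$ be $\mathcal F_{t-1}$-measurable. Let $\zeta_t$ be real, $\mathcal F_t$-measurable and $s$-sub-Gaussian given $\mathcal F_{t-1}$. Put $V_\tau=\lambda I+\sum_{t\le\tau}\phi_t\phi_t^\top$ with $\lambda>0$. With probability at least $1-\delta$, for all $\tau$,
\[
\Big\|V_\tau^{-1/2}\sum_{t\le\tau}\zeta_t\phi_t\Big\|^2\le2s^2\log\frac{\det(V_\tau/\lambda)^{1/2}}\delta .
\]
\end{theorem}

\end{document}
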